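# ON THE OVERSHOOT OF LEAVE-ONE-OUT ENTROPY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Morton (1993, *Ann. Inst. Statist. Math.*, **45**, 69–88) estimate negative entropy by a leave-one-out kernel statistic $\hat I$, which they maximize over the bandwidth. They justify this by an expansion, for smooth densities with polynomial tails, in which $\hat I$ falls short of the sample mean $\bar I$ of the true log density. We ask how far $\hat I$ can ever exceed $\bar I$. For every density, dimension, sample size $n\ge2$, nonnegative kernel and nonrandom bandwidth, we prove that $E\exp\{n(\hat I-\bar I)/10\}\le1$. With $1/400$ in place of $1/10$, the same holds for independent observations and any linear smoother with fixed nonnegative weights. For general kernels $1/10$ cannot be raised to $0.382$, and for nonlinear estimators no constant suffices. When the entropy is finite and the kernel is bounded, radially decreasing and decays like $\|x\|^{-p-\nu}$ or faster in $p$ dimensions ($\nu>0$), maximizing over all bandwidths comes within $O(n^{-1}\log n)$ of the best choice for estimating $\bar I$. For finite entropy and a Student's $t$ kernel, the maximized estimator is strongly consistent if and only if $E\log^+\|X\|<\infty$.

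*Key words and phrases:* Bandwidth choice, entropy, e-value, exchangeability, kernel estimator, likelihood cross-validation, universal inference.

## 1. Introduction

This paper grew out of a sign in a formula of Hall and Morton (1993). We aim to show that the sign reflects an exact inequality, free of conditions on tails, smoothness or dimension; to find which estimators obey it; and to work out what it implies for their bandwidth rule.

Let $X_1,\dots,X_n$ be a random sample from a $p$-variate density $f$. Put $I=\int f\log f$ and $\bar I=n^{-1}\sum\log f(X_i)$. For a density $K$, write $K_h(x)=h^{-p}K(x/h)$ and

$$\hat f_i(x)=(n-1)^{-1}\sum_{j\ne i}K_h(x-X_j),\qquad \hat I=\hat I(h)=n^{-1}\sum_{i=1}^n\log\hat f_i(X_i).\tag{1.1}$$

This is the likelihood cross-validation criterion of Habbema *et al.* (1974) and Duin (1976). Building on Hall (1987), Hall and Morton treat smooth densities with tails like $\|x\|^{-\alpha}$ and suitably heavy-tailed kernels. They give the first-order expansion

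$$\hat I-\bar I\approx-\{C_1(nh^p)^{-1+(p/\alpha)}+C_2h^4\},\qquad C_1,C_2>0.\tag{1.2}$$

Since both terms have the same sign, they propose estimating $I$ by the maximum of $\hat I(h)$ over a restricted set of bandwidths, with no penalty.

Such a rule is safe only if $\hat I$ seldom overshoots $\bar I$ by much. Jensen's inequality gives $E(\hat I-\bar I)\le0$, but this does not control a maximum. So how large can the overshoot be when nothing is assumed?

The question concerns the leave-one-out likelihood ratio

$$\Lambda=\prod_{i=1}^n\hat f_i(X_i)/f(X_i)=\exp\{n(\hat I-\bar I)\}.$$

Each factor has mean at most 1, but each depends on all the data, and $E\Lambda$ is infinite when $f>0$ everywhere and $K$ is symmetric. For $v$-fold cross-validation, Hölder's inequality gives $E\Lambda^{1/v}\le1$, whatever the estimator. With $n$ folds this yields only the exponent $1/n$, which for general estimators is best possible. Our main result is that for kernel estimators

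$$E\Lambda^{1/10}\le1.\tag{1.3}$$

Thus leaving one out enjoys the same guarantee as ten-fold splitting, and the overshoot has an exponential tail on the scale $n^{-1}$.

Earlier analyses of kernel entropy estimators are asymptotic and place conditions on $f$; see Joe (1989), Hall (1987), Kandasamy *et al.* (2015) and, for uniformity in the bandwidth, Bouzebda and Elhattab (2008). Berrett *et al.* (2019) and Han *et al.* (2020) obtain efficiency and minimax rates over smoothness classes, using other estimators. We claim no new minimax rates.

The closest work on distribution-free likelihood ratios is the universal inference of Wasserman *et al.* (2020), which relies on splitting the sample or on predicting it sequentially. Liang and Veeravalli (2023) use $\Lambda$ itself for change detection, and control false alarms by assuming a bound on a first moment. We know of no earlier distribution-free bound of the type (1.3) with an exponent independent of $n$.

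Our proof uses the variational formula and the chain rule for relative entropy (Boucheron *et al.* (2013), Chapter 4). The idea of spreading one relative entropy over subsamples of increasing size appears in correlation rounding (Raghavendra and Tan (2012)) and in finite de Finetti theorems (Gavalakis and Kontoyiannis (2021)). The difficulty here is that the effect of adding an observation involves a jackknife variance. We cancel that variance against the concavity of the logarithm, with nothing left over.

Section 2 establishes the inequality, and Section 3 applies it to bandwidth choice and testing.

## 2. An exponential inequality

### 2.1 *Summary*

Subsection 2.2 states (1.3) on a general sample space. Subsection 2.3 extends it to linear smoothers with arbitrary weights. Examples in Subsection 2.4 limit the possible improvements, and Subsection 2.5 contains the proofs.

### 2.2 *Kernel estimators*

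Let densities be taken with respect to a $\sigma$-finite measure $\mu$. By a *kernel* we mean a nonrandom measurable function $W$ such that

$$W(x,y)\ge0,\qquad\int W(x,y)\,\mu(dx)\le1\quad\text{for all }y.$$

Put $\hat f_i(x)=(n-1)^{-1}\sum_{j\ne i}W(x,X_j)$, and define $\hat I$ and $\Lambda$ as before, allowing $\hat I=-\infty$. Examples include (1.1), bandwidth matrices, bandwidths that are fixed functions of $y$, histograms, and mixtures of these with a fixed density.

**THEOREM 2.1.** *For every density $f$, every kernel $W$ and every $n\ge2$, we have $E\Lambda^{1/10}\le1$. In particular,*

$$P(\hat I>\bar I+10t/n)\le e^{-t},\qquad t>0.\tag{2.1}$$

Let $R=E\int f\log(f/\hat f_1)\,d\mu\in[0,\infty]$ be the Kullback–Leibler risk of the density estimator, so that $E(\hat I-\bar I)=-R$. The theorem shows that this bias accounts for all but $O(n^{-1})$ of the mean absolute difference between $\hat I$ and $\bar I$.

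**COROLLARY 2.1.** *For every $f$, $W$ and $n\ge2$,*

$$R\le E|\hat I-\bar I|\le R+8/n.\tag{2.2}$$

*If $L$ kernels give estimators $\hat I^{(1)},\dots,\hat I^{(L)}$ with risks $R_1,\dots,R_L$, then*

$$E\big|\max_l\hat I^{(l)}-\bar I\big|\le\min_lR_l+20n^{-1}\log(1+L).\tag{2.3}$$

Hall and Morton's penalized histogram has the sign needed for maximization only when the tail index exceeds about 2.49. By contrast, (2.3) applies to leave-one-out histograms for all tails. One may mix the histogram with a fixed heavy-tailed density to keep $R_l$ finite.

### 2.3 *General linear smoothers*

Now let $X_1,\dots,X_n$ be independent, with densities $f_1,\dots,f_n$. Given kernels $W_{ij}$ and nonrandom weights $a_{ij}\ge0$ satisfying $\sum_{j\ne i}a_{ij}\le1$, put

$$\hat f_i(x)=\sum_{j\ne i}a_{ij}W_{ij}(x,X_j),\qquad\Lambda=\prod_{i=1}^n\hat f_i(X_i)/f_i(X_i).$$

**THEOREM 2.2.** *For all such densities, kernels and weights, $E\Lambda^{1/400}\le1$.*

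Suppose the $X_i$ are responses or class labels, observed together with covariates. After conditioning on the covariates, the weights may be any functions of them, such as Nadaraya–Watson or nearest neighbour weights. The theorem then bounds the optimism of the leave-one-out estimate of conditional entropy. There is no condition on the column sums $\sum_ia_{ij}$, so one observation may be a neighbour of all the others.

### 2.4 *Limits to improvement*

(a) *Linearity cannot be dropped.* Let $f$ be uniform on $[0,1]$, and let $\epsilon(x)=\pm1$ according to the half of the interval containing $x$. Then $\hat f_i(x)=1+\epsilon(x)\prod_{j\ne i}\epsilon(X_j)$ is a density that does not involve $X_i$. Here $\Lambda$ equals $2^n$ or $0$, each with probability $1/2$. Thus $E\Lambda^\lambda\le1$ only if $\lambda\le1/n$.

(b) *The exponent in Theorem 2.1 cannot be raised to $0.382$.* With the same $f$, take $W(x,y)=1-\epsilon(x)\epsilon(y)$, and put $u=n^{-1}\sum\epsilon(X_i)$. Then

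$$\log\Lambda=n\log\frac n{n-1}+\frac n2\{(1+u)\log(1-u)+(1-u)\log(1+u)\}.$$

This converges in distribution to $1-\frac32\mathcal N^2$, where $\mathcal N$ is standard normal. By Fatou's lemma, $\liminf E\Lambda^\lambda\ge e^\lambda(1+3\lambda)^{-1/2}$, which exceeds 1 for $\lambda\ge0.382$. The example also shows that overshoots of size $n^{-1}$ do occur.

(c) *For the estimator (1.1), no exponent above $1/2$ gives a bound uniform in $h$.* Let $K$ be symmetric, $f$ arbitrary, $n$ even and $\lambda>1/2$. Group the data into pairs, and keep in $\hat f_i(X_i)$ only the term from the partner of $X_i$. Choose a set $A$, of Lebesgue measure $0<|A|<\infty$, on which $f$ is bounded away from zero and infinity. By independence of the pairs,

$$(E\Lambda^\lambda)^{2/n}\ge\text{const. }h^{p(1-2\lambda)}\int K(z)^{2\lambda}|A\cap(A-hz)|\,dz\to\infty\quad\text{as }h\to0.$$

We have not determined the best exponent in Theorem 2.1. It lies between $0.1$ and $0.382$.

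### 2.5 *Proofs*

Write $D(\cdot\|\cdot)$ for relative entropy, and $d(Y;Y')$ for the mutual information of random elements $Y$ and $Y'$. Let $Y^*$ be a copy of $Y$ that is independent of $Y'$. The variational formula, together with $\log t\le t-1$, gives

$$E\,T(Y,Y')\le d(Y;Y')+E\,e^{T(Y^*,Y')}-1\tag{2.4}$$

for every measurable $T$ that is bounded below.

We also need an elementary bound. If $r,g\ge0$, $c>0$ and $G=\max(1,g)$, then

$$\log r\le g-1+(c+1)\log\frac{cG+r}{cG+g}.\tag{2.5}$$

Indeed, concavity gives $\log(r/G)\le(c+1)\log[(cG+r)/\{(c+1)G\}]$, while

$$\log G+(c+1)\log\frac{cG+g}{(c+1)G}\le(G-1)+(g/G-1)=g-1.$$

Throughout, $\omega(t)=t^{-1}-1$.

**LEMMA 2.1.** *Let $\xi_1,\dots,\xi_m$ be real numbers whose negative parts sum to at most $1/2$. Put $\rho=1+\sum\xi_j$, and assume that each $\xi_j\ge-\rho/10$. Define $\zeta=(\rho-1)^2/\rho$ and*

$$J=\sum_j\Big(\log\frac\rho{\rho-\xi_j}-\frac{\xi_j}\rho\Big),\quad V=\sum_j\frac{\xi_j^2}{\rho(\rho-\xi_j)},\quad T=\log\rho+\sum_j\log\frac\rho{\rho-\xi_j}.$$

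*Then*

$$V=\zeta+\sum_j\xi_j\,\omega(\rho-\xi_j),\tag{2.6}$$

$$0\le e^J-1\le\tfrac47V,\tag{2.7}$$

$$e^{T/4}\le1+\tfrac12(\rho-1)-\tfrac16\zeta+\tfrac17V.\tag{2.8}$$

PROOF. Both $\rho$ and $\rho-\xi_j$ are at least $1/2$. Identity (2.6) follows from $V=\sum\xi_j\{\omega(\rho-\xi_j)-\omega(\rho)\}$.

(i) *Proof of (2.7).* Put $x_j=\xi_j/\rho\in[-1/10,1)$, so that $V=\sum x_j^2/(1-x_j)$. Since $\sum|\xi_j|=\rho-1+2\sum\xi_j^-\le\rho$, we have $\sum|x_j|\le1$. Let $u(x)=\{-\log(1-x)-x\}/|x|\ge0$, with $u(0)=0$. Then $J=\sum|x_j|u(x_j)$, and by convexity

$$e^J-1\le\sum_j|x_j|\{e^{u(x_j)}-1\}.$$

It suffices to show that $e^{u(x)}-1\le\frac47|x|/(1-x)$. For $0<x<1$,

$$u(x)=\sum_{l\ge1}\frac{x^l}{l+1}\le\sum_{l\ge1}\frac{(1-2^{-l})x^l}l=\log\frac{1-x/2}{1-x},$$

so that $e^{u(x)}-1\le\frac12x/(1-x)$. (This is a classical bound on $(1+1/t)^t$; see Pólya and Szegő (1972), Part I.) For $-1/10\le x<0$ we have $u(x)\le|x|/2\le0.05$, whence $e^{u(x)}-1\le0.513|x|\le\frac47|x|/(1-x)$.

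(ii) *Proof of (2.8).* We have $T=\ell+J$, where $\ell=\log\rho+1-1/\rho$. Put

$$\psi=1+\tfrac12(\rho-1)-\tfrac16\zeta=\frac{2\rho^2+5\rho-1}{6\rho},\qquad\psi_1=\frac{4\psi-1}3=\frac{4\rho^2+7\rho-2}{9\rho}.$$

The functions $\log\psi-\ell/4$ and $\log\psi_1-\ell/3$ vanish at $\rho=1$. Their derivatives are, respectively,

$$\frac{(\rho-1)(2\rho-1)(3\rho+1)}{4\rho^2(2\rho^2+5\rho-1)}\quad\text{and}\quad\frac{(\rho-1)(8\rho^2-3\rho-2)}{3\rho^2(4\rho^2+7\rho-2)}.$$

Hence $e^{\ell/4}\le\psi$ on $[\frac12,1]$, and $e^{\ell/3}\le\psi_1$ on $[1,\infty)$.

If $\rho\le1$ then $\ell\le0$, and so $e^{T/4}\le e^{\ell/4}+e^{J/4}-1\le\psi+\frac14(e^J-1)$. If $\rho\ge1$ then convexity gives $e^{T/4}\le\frac34e^{\ell/3}+\frac14e^J\le\psi+\frac14(e^J-1)$. Now apply (2.7). ∎

**LEMMA 2.2.** *Let $\pi$ be a probability measure, and let $k\ge0$ satisfy $\int k(x,y)\pi(dx)\le1$ for all $y$. Put $g(x)=Ek(x,Y)$. If $z(x)=z(x,Y')$ is bounded and $z\le2/7$, then*

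$$E\int\{k(x,Y)-g(x)\}z(x)\,\pi(dx)\le d(Y;Y')+\tfrac59E\int gz^2\,d\pi.$$

PROOF. Put $t(y)=\int k(x,y)z(x)\pi(dx)$. By Jensen's inequality, $e^{t(y)}-1\le\int k(x,y)(e^{z(x)}-1)\pi(dx)$. Thus (2.4) gives $Et(Y)\le d(Y;Y')+E\int g(e^z-1)d\pi$. Subtract $E\int gz\,d\pi$, and use $e^z-1-z\le\frac59z^2$ for $z\le2/7$. ∎

*A reduction common to both theorems*

By monotone convergence we may assume that $W_{ij}(x,y)\le Cf_i(x)$ for a constant $C$, where in Theorem 2.1 $W_{ij}=W$ and $f_i=f$. Then $\Lambda$ is bounded. Let $\lambda$ be the exponent in question, and assume $E\Lambda^\lambda>0$, since otherwise there is nothing to prove.

Let $Q$ be the law with density $\Lambda^\lambda/E\Lambda^\lambda$ relative to the law of the sample, and let $D<\infty$ be its relative entropy with respect to that law. Then $\log E\Lambda^\lambda=\lambda E_Q\log\Lambda-D$. It therefore suffices to prove

$$E_Q\log\Lambda\le D/\lambda.\tag{2.9}$$

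In the next two proofs, after the first paragraph, expectations and mutual informations refer to $Q$. The truncation dominates the quantities $\rho,\zeta,J,V,T$ below by multiples of $1+f_i(x)/q(x)$, where $q$ is the density against which they are integrated. So their expectations are finite.

*Proof of Theorem 2.1*

If $n\le10$ then Hölder's inequality gives $E\Lambda^{1/n}\le1$, and Jensen's inequality finishes the proof. Assume therefore that $N=n-1\ge10$, and relabel the sample as $X_0,\dots,X_N$.

(i) *Centring.* The law $Q$ is exchangeable. Let $\pi$ be its one-dimensional marginal, with density $q$, and put $\delta=\int q\log(q/f)\,d\mu\ge0$. Let $d_m=d(X_0;X_1,\dots,X_m)$, with $d_0=0$. By the chain rule and exchangeability,

$$D=n\delta+\sum_{m=1}^Nd_m.$$

Define $k(x,y)=W(x,y)/q(x)$, $g(x)=\int k(x,y)\pi(dy)$ and $G=\max(1,g)$. Then $\int k(x,y)\pi(dx)\le1$ and $\int g\,d\pi\le1$. Put

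$$\xi_j(x)=\frac{k(x,X_j)-g(x)}{N\{G(x)+g(x)\}},\qquad\rho_m(x)=1+\sum_{j=1}^m\xi_j(x),\qquad F_m=E\log\rho_m(X_0).$$

Apply (2.5) with $c=1$ and $r=\hat f_0(X_0)/q(X_0)$. Since $Eg(X_0)\le1$, we obtain $E\log\Lambda\le n\delta+2nF_N$. Thus (2.9) will follow from

$$nF_N\le5\sum_{m=1}^Nd_m.\tag{2.10}$$

(ii) *Telescoping.* We have $\xi_j\ge-1/(2N)$ and $\rho_m\ge G/(G+g)\ge1/2$. So Lemma 2.1 applies to $\xi_1(x),\dots,\xi_m(x)$. Denote the resulting quantities by $\zeta_m(x)$, $V_m(x)$ and $T_m(x)$. Put $Z_m=E\int\zeta_m\,d\pi\ge0$, with $Z_0=0$. By exchangeability,

$$ET_m(X_0)=(m+1)F_m-mF_{m-1},\qquad\text{whence}\qquad\sum_{m=1}^NET_m(X_0)=nF_N.\tag{2.11}$$

(iii) *One term of the sum.* Apply (2.4) to $T_m/4$, with $Y=X_0$ and $Y'=(X_1,\dots,X_m)$, and then use (2.8). Each $X_j$ has law $\pi$, so $E\int(\rho_m-1)d\pi=0$. Hence

$$\tfrac14ET_m(X_0)\le d_m-\tfrac16Z_m+\tfrac17E\int V_m\,d\pi.$$

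By (2.6) and exchangeability,

$$\tfrac17E\int V_m\,d\pi=\tfrac17Z_m+\frac m{4N}E\int\{k(x,X_m)-g(x)\}z(x)\,\pi(dx),$$

where $z=\frac47\,\omega(\rho_{m-1})/(G+g)$ involves only $X_1,\dots,X_{m-1}$.

Since $-1<\omega(\rho_{m-1})\le g/G$, the function $z$ is bounded and $z\le2/7$. Also $g/(G+g)^2\le1/4$ and $\omega(\rho_{m-1})^2=\zeta_{m-1}/\rho_{m-1}\le2\zeta_{m-1}$, so that $gz^2\le\frac8{49}\zeta_{m-1}$. By Lemma 2.2, the last term of the display is at most $\frac14d_{m-1}+\frac{10}{441}Z_{m-1}$. As $\frac{10}{441}<\frac1{42}=\frac16-\frac17$, we conclude that

$$\tfrac14ET_m(X_0)\le d_m+\tfrac14d_{m-1}-\tfrac1{42}(Z_m-Z_{m-1}).$$

Summing over $m$ and using (2.11) gives (2.10). Finally, (2.1) is Markov's inequality. ∎

*Proof of Theorem 2.2*

Set $a_{ii}=0$. For any index set $S$ we have $\sum_{i,j\in S}a_{ij}\le|S|$, so some $j\in S$ satisfies $\sum_{i\in S}a_{ij}\le1$. Place that index last in $S$, remove it, and repeat; this is the smallest-last ordering of Matula and Beck (1983). After relabelling,

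$$\sum_{i<j}a_{ij}\le1\quad\text{for every }j.\tag{2.12}$$

(i) *Allocating the relative entropy.* For $i\notin S$, let $\delta_i(S)$ be the expected relative entropy, with respect to $f_i$, of the conditional law of $X_i$ given $X_S=(X_j)_{j\in S}$. It increases with $S$. Write $S_i=\{1,\dots,i-1\}$. The chain rule gives $\sum_i\delta_i(S_i)=D$.

Let $B(b)$ be a random set, independent of the data, containing each index independently with probability $b$. Put $B=B(7/8)$ and $e_i=E\,\delta_i\{(S_i\cup B)\setminus i\}$. Apply the chain rule with the members of $B$ listed first and the rest in increasing order. This gives $\sum_{i\notin B}\delta_i(S_i\cup B)\le D$, and on averaging over $B$,

$$\sum_ie_i\le8D.\tag{2.13}$$

(ii) *Centring.* Fix $i$, and condition on $X_1,\dots,X_{i-1}$ until step (v). Let $\pi$ be the conditional law of $X_i$, with density $q$. For $j\ne i$ put

$$k_j(x,y)=W_{ij}(x,y)/q(x),\qquad g_j(x)=Ek_j(x,X_j),\qquad g=\sum_ja_{ij}g_j,\qquad G=\max(1,g),$$

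$$\xi_j(x)=\frac{a_{ij}\{k_j(x,X_j)-g_j(x)\}}{10G(x)+g(x)},\qquad\rho_S=1+\sum_{j\in S}\xi_j,$$

with $\xi_i=0$. Then $\xi_j=0$ for all $j\le i$, and the negative parts of the $\xi_j$ sum to at most $1/11$. So Lemma 2.1 applies to $(\xi_j)_{j\in S}$ for every $S$, and defines $\zeta_S$, $J_S$ and $V_S$. Write $\rho=\rho_{\{1,\dots,n\}}$. By (2.5) with $c=10$,

$$E\log\{\hat f_i(X_i)/q(X_i)\}\le11\,E\log\rho(X_i).\tag{2.14}$$

(iii) *Thinning.* In this step the numbers $\xi_j$ are held fixed, and expectations are over the random sets only. Put $\phi(b)=E\log\rho_{B(b)}$. Differentiating this polynomial in $b$,

$$b\phi'(b)=E\sum_{j\in B(b)}\log\frac{\rho_{B(b)}}{\rho_{B(b)\setminus j}}=E\big(1-\rho_{B(b)}^{-1}+J_{B(b)}\big)\le\phi(b)+EJ_{B(b)}.$$

Moreover $EJ_{B(b)}=b\,s(b)$, where

$$s(b)=\sum_jE\chi(\xi_j/\rho_{B(b)\setminus j}),\qquad\chi(y)=\log(1+y)-\frac y{1+y}.$$

Hence $\{\phi(b)/b\}'\le s(b)/b$.

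For $b\ge7/8$, couple the sets so that $B(b)\supseteq B$. Then $\rho_{B(b)\setminus j}\ge\rho_{B\setminus j}-\frac1{11}\ge0.9\,\rho_{B\setminus j}$. Since $\chi'(y)=y/(1+y)^2$, we have $\chi(ty)\le2\chi(y)$ for $y\ge-1/10$ and $0<t\le10/9$. Therefore $s(b)\le2s(7/8)$. Integrating from $7/8$ to $1$, and using $\log(8/7)\le1/7$, we get

$$\log\rho\le\tfrac87E\big(\log\rho_B+\tfrac27J_B\big).\tag{2.15}$$

(iv) *Bounding the thinned statistic.* Since $\rho_B\ge10/11$, we have $(\rho_B^{1/2}-1)^2\ge\zeta_B/5$. By convexity and (2.7),

$$\exp\{\tfrac14(\log\rho_B+\tfrac27J_B)\}\le\tfrac12\rho_B^{1/2}+\tfrac12e^{J_B/7}\le1+\tfrac14(\rho_B-1)-\tfrac1{20}\zeta_B+\tfrac2{49}V_B.$$

Let $M_i$ be the average over $B$ of $d(X_i;X_{B\setminus i})$. For $j>i$, let $M_j$ be the average of $d(X_j;X_{B\setminus\{i,j\}})$. Put $Z=E\int\zeta_B\,d\pi$. Since $E\xi_j(x)=0$, applying (2.4) for each value of $B$ gives

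$$\tfrac14E(\log\rho_B+\tfrac27J_B)(X_i)\le M_i-\tfrac1{20}Z+\tfrac2{49}E\int V_B\,d\pi.$$

Put $z_j=\omega(\rho_{B\setminus j})/(10G+g)$, so that $|z_j|\le1/10$. By (2.6) and Lemma 2.2,

$$E\int V_B\,d\pi\le Z+\sum_{j>i}a_{ij}\Big(M_j+E\int g_jz_j^2\,d\pi\Big).$$

The event $j\notin B$ has probability $1/8$ and is independent of $z_j$. Hence $Ez_j^2\le8E\omega(\rho_B)^2/(10G+g)^2$ at each $x$. Also $g/(10G+g)^2\le1/100$ and $\omega(\rho_B)^2\le1.1\zeta_B$. Therefore

$$E\int V_B\,d\pi\le1.1Z+\sum_{j>i}a_{ij}M_j.$$

As $2.2/49<1/20$, the terms in $Z$ may be discarded. Combining with (2.14) and (2.15), and noting that $11\cdot\frac87\cdot4<51$,

$$E\log\{\hat f_i(X_i)/q(X_i)\}\le51\Big(M_i+\tfrac2{49}\sum_{j>i}a_{ij}M_j\Big).$$

(v) *Summation.* Average over $X_1,\dots,X_{i-1}$. Then $M_i$ becomes $e_i-\delta_i(S_i)$. For $j>i$, the average of $M_j$ is at most $e_j$, by monotonicity of $\delta_j$. Also $E\log\{q(X_i)/f_i(X_i)\}=\delta_i(S_i)$. Summing over $i$ and using (2.12) and (2.13),

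$$E\log\Lambda\le D+51\big(7D+\tfrac{16}{49}D\big)\le400D,$$

which is (2.9). ∎

*Proof of Corollary 2.1*

Expectations again refer to the law of the sample. We use $E|Y|=2EY^+-EY$. Since $x^+\le(10/e)e^{x/10}$, Theorem 2.1 gives $E(\hat I-\bar I)^+\le4/n$, and (2.2) follows. For $Y=\max_l\hat I^{(l)}-\bar I$ we have $EY\ge-\min_lR_l$. By Jensen's inequality and Theorem 2.1, $\exp(nEY^+/10)\le1+L$. This proves (2.3). ∎

## 3. Bandwidth choice and testing

### 3.1 *Maximizing over all bandwidths*

We return to the estimator (1.1), and remove all restrictions from Hall and Morton's rule by putting

$$\hat I^*=\sup_{h>0}\hat I(h).$$

We assume that

$$\begin{gathered}K\text{ is a bounded density, }K(tx)\text{ is nonincreasing in }t\ge0\text{ for each }x,\\ \text{and }K(x)\le C\|x\|^{-p-\nu}\text{ for some }C,\nu>0.\end{gathered}\tag{3.1}$$

The normal, spherical Student's $t$ and Epanechnikov kernels all qualify.

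**THEOREM 3.1.** *Assume (3.1) and $\int f|\log f|<\infty$. With probability one, for all sufficiently large $n$,*

$$\hat I^*\le\bar I+81n^{-1}\log n,\tag{3.2}$$

*and consequently*

$$|\hat I^*-\bar I|\le\max\Big\{\inf_{h>0}|\hat I(h)-\bar I|,\ 81n^{-1}\log n\Big\}.\tag{3.3}$$

The infimum in (3.3) is the error of an oracle who knows $f$ and chooses $h$ after seeing the data. Thus $\hat I^*=\bar I+o_p(n^{-1/2})$ whenever any bandwidth selector achieves this.

Let $R_n(h)$ be the risk $R$ at bandwidth $h$. By (2.2) and (3.3),

$$\hat I^*=\bar I+O_p\Big\{\inf_hR_n(h)+n^{-1}\log n\Big\}.$$

In particular, if $\inf_hR_n(h)=o(n^{-1/2})$ and $\int f(\log f)^2<\infty$, then $n^{1/2}(\hat I^*-I)$ is asymptotically normal with mean zero and variance $\int f(\log f)^2-I^2$. Tails, smoothness and dimension govern how well the best bandwidth performs, but they do not affect the ability of the rule to match it.

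The next result needs no smoothness at all.

**THEOREM 3.2.** *Let $K$ be a spherical Student's $t$ density with $\nu>0$ degrees of freedom, and assume $\int f|\log f|<\infty$. If $E\log^+\|X_1\|<\infty$ then $\hat I^*\to I$ almost surely. Otherwise $\liminf\hat I^*=-\infty$ almost surely.*

Devroye and Györfi (2021) show that the same moment condition characterizes consistency in mean of the Kozachenko–Leonenko estimator. They obtain strong consistency of that estimator for bounded support.

### 3.2 *Tests and change detection*

Let $\mathcal F$ be any class of densities, and fix $L$ kernels in advance. By (2.1), the test that rejects $f\in\mathcal F$ when

$$n\max_l\hat I^{(l)}-\sup_{f_0\in\mathcal F}\sum_{i=1}^n\log f_0(X_i)>10\log(L/\gamma)$$

has level at most $\gamma$ for every $n\ge2$. This is a universal test in the sense of Wasserman *et al.* (2020), with no splitting or ordering of the sample. We do not claim that it is more powerful than theirs.

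Liang and Veeravalli (2023) stop at the first time $\tau$ at which $\log\Lambda\ge b$ for some block, of length at most $m$, that ends at the current observation. Here $f$ is the known pre-change density. Their false alarm bound assumes a bound on the mean of a maximum of such ratios, which is their condition (27). That mean is infinite for (1.1) when $f>0$ everywhere and $K$ is symmetric, since for a block of two observations $E\Lambda=\iint K_h(x-y)^2\,dx\,dy$.

Theorem 2.1 gives a guarantee without that assumption. For nonnegative kernels and no change, $P(\tau\le t)\le tme^{-b/10}$, and hence

$$E\tau\ge e^{b/10}/(2m).$$

To first order the resulting threshold is ten times theirs, so this does not recover their claim of asymptotically optimal delay.

### 3.3 *Proofs*

*Proof of Theorem 3.1*

We first dispose of extreme bandwidths. A set of Lebesgue measure $v<1$ has probability at most

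$$v^{1/2}+P\{f(X_1)>v^{-1/2}\}\le v^{1/2}+\frac{2E\log^+f(X_1)}{\log(1/v)}.$$

Hence the smallest distance between two of the $n$ observations is below $\exp(-n^4)$ with probability $O(n^{-2})$. Almost surely, this happens only finitely often. By (3.1),

$$K_h(x)\le\min\{K(0)h^{-p},\ Ch^\nu\|x\|^{-p-\nu}\}.\tag{3.4}$$

Therefore $\hat I(h)\to-\infty$ almost surely, uniformly over $h$ outside $[\exp(-n^5),n]$. Since $\bar I\to I$, these bandwidths do not affect (3.2).

For large $n$, cover the remaining range by a grid of at most $2n^6$ bandwidths, with spacing $1/n$ on the logarithmic scale. If $h\le h'\le he^{1/n}$ then $K_h\le e^{p/n}K_{h'}$, so that $\hat I(h)\le\hat I(h')+p/n$. By (2.1), the maximum over the grid exceeds $\bar I+10n^{-1}\log(2n^8)$ with probability at most $n^{-2}$. The Borel–Cantelli lemma now gives (3.2).

If $\hat I^*\ge\bar I$ then (3.3) follows from (3.2). If not, then $|\hat I^*-\bar I|=\inf_h|\hat I(h)-\bar I|$. ∎

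*Proof of Theorem 3.2*

Theorem 3.1 gives $\limsup\hat I^*\le I$ almost surely.

(i) *Finite logarithmic moment.* Fix $h$ and $m\ge2$, and note that $E|\log K_h(X_1-X_2)|<\infty$. By concavity of the logarithm, $\hat I(h)$ is at least the average of the same statistic over all subsamples of size $m$. That average is a $U$-statistic with an integrable kernel, so it converges almost surely to its mean (Serfling (1980), Section 5.4). Thus

$$\liminf\hat I^*\ge E\log\Big\{(m-1)^{-1}\sum_{j=2}^mK_h(X_1-X_j)\Big\}.$$

The variable inside the expectation lies between $(m-1)^{-1}\sum_j\log K_h(X_1-X_j)$ and $\log K_h(0)$, so it is uniformly integrable in $m$. Letting $m\to\infty$ gives $\liminf\hat I^*\ge E\log(f*K_h)(X_1)$.

Now take $h=2^{-l}$ for $l\ge0$, and let $\bar f_l(x)$ be the average of $f$ over the dyadic cube of side $h$ containing $x$. Then $f*K_h\ge c\bar f_l$, with $c>0$ independent of $l$.

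The sequence $\bar f_0(X_1)/\bar f_l(X_1)$ is a nonnegative supermartingale starting at 1. Its supremum exceeds $t$ with probability at most $1/t$, and so has an integrable logarithm; compare Chung (1961). Next, $-E\log\bar f_0(X_1)$ is the entropy of the integer part of $X_1$. It is finite, by comparison with the lattice distribution proportional to $(1+\|i\|)^{-p-1}$.

Thus $\log(f*K_h)(X_1)$ has an integrable lower bound that does not depend on $l$. Since $f*K_h\to f$ almost everywhere, Fatou's lemma gives $\liminf\hat I^*\ge I$.

(ii) *Infinite logarithmic moment.* Put $u_n=n^{-1}\log\|X_n\|$. By the Borel–Cantelli lemma, $\limsup u_n=\infty$ almost surely. Consider the infinitely many $n$ at which $u_n$ is a record; along these, $u_n\to\infty$.

For large such $n$ and all $j<n$, we have $\|X_j\|\le e^{-u_n}\|X_n\|\le\|X_n\|/3$. Hence $X_n$ is at least as far from each earlier observation as any other observation is. Adding $X_n$ to the sample therefore does not increase $\hat f_i(X_i)$ for any $i<n$. Indicating sample size by a subscript and using (3.4), we obtain for all $h\le n$

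$$\hat I_n(h)\le\frac{n-1}n\hat I^*_{n-1}+O(n^{-1}\log n)-(p+\nu)u_n.$$

For $h>n$ we have $\hat I_n(h)\le\log K(0)-p\log n$. Since $\limsup\hat I^*_{n-1}\le I$, it follows that $\hat I^*_n\to-\infty$ along the record times. ∎
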